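\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Cardinality-Constrained Multi-Objective Optimization:\\ A Direct Proof of Convergence to $L$-Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the main convergence theorem of Lapucci and Mansueto for sparse multi-objective problems: the Multi-Objective Iterative Hard Thresholding method has cluster points, and all of them are $L$-stationary. We prove it with one majorization inequality and one passage to the limit. The proof needs neither the continuity of the stationarity measure nor any estimate on the length of the steps. It holds on any closed feasible set, and it allows $L$ to equal the largest Lipschitz constant, a case in which the steps may fail to vanish. We also give a short proof of the convergence result for their second method, Sparse Front Steepest Descent.
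\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020)} 90C26 $\cdot$ 90C29 $\cdot$ 90C46

\section{Introduction}

Multi-objective optimization (MOO) deals with the simultaneous minimization of several conflicting functions. Descent methods for MOO obtain their steps from a model made of the largest linearized objective and a quadratic term. This construction underlies the steepest descent \cite{FS}, projected gradient \cite{DI} and proximal gradient \cite{TFY} methods, as well as algorithms that evolve a whole list of nondominated points \cite{IFSD,LMP}.

A bound on the number of nonzero variables adds a further difficulty, because it makes the feasible set nonconvex. For one objective, Beck and Eldar \cite{BE} showed that \textit{Iterative Hard Thresholding} accumulates only at $L$-stationary points. Their analysis first proves that the distance between consecutive iterates tends to zero. Related scalar results are now available for general closed sets \cite{OW,Pauwels} and for nonconvex composite problems \cite{KY}.

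Problems with both features were studied in \cite{Lapucci}. Lapucci and Mansueto \cite{LM} then extended $L$-stationarity to this setting and introduced \textit{Multi-Objective Iterative Hard Thresholding} (\texttt{MOIHT}). Their main convergence result \cite[Proposition 3]{LM} states that its iterates have cluster points and that these are $L$-stationary.\footnote{Statement numbers and comparisons refer to the arXiv versions of \cite{IFSD,LM}. We have not compared our proofs with those in the journal versions.} The proof has three ingredients. The first is the continuity of the optimal value of the subproblem, for which the reader is sent to the convex case in \cite{DI}. The second is a five-part lemma, which ends by showing that the steps vanish. The third is a contradiction argument on pairs of indices of a subsequence. Vanishing steps are also an intermediate result in the recent analysis of constrained nonconvex MOO in \cite{TDN}.

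In this paper, we show that all three ingredients can be dropped. The model minimized by \texttt{MOIHT} bounds the increment of every objective from above, and a point is $L$-stationary exactly when it minimizes its own model. It is therefore enough to compare each new iterate with a \emph{fixed feasible point} and take the limit. This limiting device comes from scalar majorization-minimization: we take it from the proof of Razaviyayn, Hong and Luo \cite[Theorem 1]{RHL}, which is the closest earlier argument we know. Majorization has also been used for unconstrained vector problems in \cite{CLTY}. Our contribution is to observe that this device alone gives the whole theorem of \cite{LM}, under slightly weaker hypotheses. For completeness, we also prove the other convergence result of \cite{LM}, on \textit{Sparse Front Steepest Descent} (\texttt{SFSD}), by shortening the argument of \cite{IFSD}.

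The paper proceeds as follows. Section \ref{sec:prel} sets the notation and Section \ref{sec:opt} recalls the two optimality conditions involved. Section \ref{sec:moiht} contains the proof of the main theorem. Section \ref{sec:sfsd}, which is independent of it, treats \texttt{SFSD}. Section \ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prel}

Given a continuously differentiable map $F=(f_1,\ldots,f_m)^\top:\mathbb{R}^n\to\mathbb{R}^m$ and an integer $1\le s<n$, the problem of interest is
\begin{equation}
\label{eq:prob}
\min_{x\in\Omega}\;F(x),\qquad \Omega=\{x\in\mathbb{R}^n\mid \|x\|_0\le s\},
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. The set $\Omega$ is closed, being the finite union of the subspaces
\[
V_J=\{x\in\mathbb{R}^n\mid x_i=0\ \text{for all } i\notin J\},\qquad J\subset\{1,\ldots,n\},\quad |J|=s.
\]
The relations $\le$ and $<$ between vectors are meant in every component. A point $x$ \textit{dominates} $y$ if $F(x)\le F(y)$ and $F(x)\ne F(y)$.

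\medskip
\noindent\textbf{Additional notation:} We write $\|\cdot\|$ for the Euclidean norm and $\boldsymbol{1}_m$ for $(1,\ldots,1)^\top\in\mathbb{R}^m$.

\section{Optimality Conditions}
\label{sec:opt}

For $L>0$, consider the model
\[
q_L(x,z)=\max_{j=1,\ldots,m}\nabla f_j(x)^\top(z-x)+\frac L2\|z-x\|^2 .
\]
It is continuous in $(x,z)$ and coercive in $z$, so $\theta_L(x)=\min_{z\in\Omega}q_L(x,z)$ is attained. In \cite{LM} this subproblem is mostly written in the variable $d=z-x$; the present form is that of \cite[Remark 1]{LM}.

\begin{definition}[{\cite[Definition 5]{LM}}]
A point $\bar x\in\Omega$ is called \textit{$L$-stationary} when $\theta_L(\bar x)=0$. As $q_L(\bar x,\bar x)=0$, this means that
\begin{equation}
\label{eq:Lstat}
q_L(\bar x,z)\ge0\qquad\text{for all } z\in\Omega .
\end{equation}
\end{definition}

The second condition is needed only in Section \ref{sec:sfsd}. For a nonempty $I\subseteq\{1,\ldots,m\}$, let
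\begin{equation}
\label{eq:thetaJ}
\theta_J^I(x)=\min_{d\in V_J}\;\max_{j\in I}\nabla f_j(x)^\top d+\frac12\|d\|^2\;\le\;0,
\end{equation}
and let $d_J^I(x)$ be the minimizer, which is unique by strong convexity. We omit $I$ when $I=\{1,\ldots,m\}$.

\begin{definition}[{\cite[Definition 3.6]{Lapucci}}]
The \textit{Multi-Objective Lu-Zhang} (MOLZ) conditions hold at $\bar x$ when $\bar x\in V_J$ and $\theta_J(\bar x)=0$ for some $J$ with $|J|=s$.
\end{definition}

Under the next assumption, the classical descent lemma shows that the single model $q_L$ bounds all the objectives at once.

\begin{assumption}
\label{ass:lip}
Each gradient $\nabla f_j$ is Lipschitz continuous on $\mathbb{R}^n$, with constant $L(f_j)$.
\end{assumption}

\begin{lemma}
\label{lem:descent}
Under Assumption \ref{ass:lip}, if $L\ge\max_jL(f_j)$, then $F(z)\le F(x)+\boldsymbol{1}_m\,q_L(x,z)$ for all $x,z\in\mathbb{R}^n$.
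\end{lemma}
\begin{proof}
With $d=z-x$, we have for every $j$
\[
f_j(z)-f_j(x)=\int_0^1\nabla f_j(x+td)^\top d\;\mathrm{d}t\le\int_0^1\left(\nabla f_j(x)^\top d+Lt\|d\|^2\right)\mathrm{d}t\le q_L(x,z).\qedhere
\]
\end{proof}

\section{Algorithmic Approaches for Sparse MOO Problems}

We recall the two methods of \cite{LM} in turn, each followed by its convergence proof.

\subsection{Multi-Objective Iterative Hard Thresholding}
\label{sec:moiht}

Starting from $x_0\in\Omega$, \texttt{MOIHT} \cite[Algorithm 1]{LM} picks any
\begin{equation}
\label{eq:moiht}
x_{k+1}\in\argmin_{z\in\Omega}\;q_L(x_k,z),\qquad k=0,1,\ldots,
\end{equation}
and stops if it meets an $L$-stationary point. In that case we continue the sequence by repeating the last point, which is consistent with \eqref{eq:moiht} by \eqref{eq:Lstat}.

\subsubsection{Convergence Analysis}

\begin{assumption}
\label{ass:level}
The level set $\{x\in\Omega\mid F(x)\le F(x_0)\}$ is bounded.
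\end{assumption}

The following statement contains \cite[Proposition 3]{LM}, where all level sets are assumed bounded and $L>\max_jL(f_j)$.

\begin{proposition}
\label{prop:main}
Suppose that Assumptions \ref{ass:lip} and \ref{ass:level} hold, and let $L>0$ satisfy $L\ge\max_jL(f_j)$. Then every sequence $\{x_k\}\subset\Omega$ satisfying \eqref{eq:moiht} has cluster points, and all of them are $L$-stationary for problem \eqref{eq:prob}.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:descent} and \eqref{eq:moiht}, for all $k$ and all $z\in\Omega$,
\begin{equation}
\label{eq:key}
F(x_{k+1})\le F(x_k)+\boldsymbol{1}_m\,q_L(x_k,x_{k+1})\le F(x_k)+\boldsymbol{1}_m\,q_L(x_k,z).
\end{equation}
The choice $z=x_k$ gives $F(x_{k+1})\le F(x_k)$. Hence $\{x_k\}$ is bounded by Assumption \ref{ass:level}, and it has cluster points.

Let $\bar x$ be one of them; it lies in the closed set $\Omega$. The sequence $\{f_1(x_k)\}$ is monotone and has $f_1(\bar x)$ as a cluster value, so it converges to $f_1(\bar x)$. Now fix $z\in\Omega$ and take the limit in the first component of \eqref{eq:key}, along a subsequence with $x_k\to\bar x$. We obtain
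\[
f_1(\bar x)\le f_1(\bar x)+q_L(\bar x,z),
\]
which is \eqref{eq:Lstat}.
\end{proof}

\begin{remark}
The proof uses only the closedness of $\Omega$. What matters is to fix the point $z$ rather than the direction $d=z-\bar x$: the former is admissible in every subproblem, whereas $x_k+d$ may have more than $s$ nonzero entries.
\end{remark}

\begin{remark}
In the terminology of \cite{RHL}, we have used $f_1(x)+q_L(x,\cdot)$ as an upper bound for $f_1$. Theorem 1 of that paper does not apply as stated. It assumes a convex feasible set and an upper bound with the same directional derivatives at $x$ as the objective, while ours has derivative $\max_j\nabla f_j(x)^\top d$. Those two hypotheses enter only the last part of the proof in \cite{RHL}, which \eqref{eq:Lstat} makes unnecessary.
\end{remark}

\begin{remark}
Summing the first inequality in \eqref{eq:key} gives $\sum_k|\theta_L(x_k)|\le f_1(x_0)-f_1(\bar x)$, as in the rate analysis of \cite{TFY} for convex nonsmooth terms. Thus the stopping test $\theta_L(x_k)>-\varepsilon$ of \cite[Remark 4]{LM} fails at most $(f_1(x_0)-f_1(\bar x))/\varepsilon$ times.
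\end{remark}

At $L=\max_jL(f_j)$ the steps need not vanish, so Proposition \ref{prop:main} covers runs that an argument based on vanishing steps cannot reach.

\begin{example}
Take $n=3$, $s=2$, $L=1$, and let every objective be
\[
f(u,v,w)=\tfrac12(u-1)^2+\tfrac12(v-1)^2+\tfrac14(w-2)^2,
\]
so that $L(f)=1$. At $x=(u,v,w)$, the minimizers of $q_1(x,\cdot)$ on $\Omega$ are the points of $\Omega$ nearest to $x-\nabla f(x)=(1,1,1+w/2)$. For $w>0$, these are $(1,0,1+w/2)$ and $(0,1,1+w/2)$. Hence \texttt{MOIHT} may generate
\[
x_k=(1,0,2+2^{-k})\quad(k\text{ even}),\qquad x_k=(0,1,2+2^{-k})\quad(k\text{ odd}).
\]
No iterate is $L$-stationary and all the steps are longer than $\sqrt2$. Both cluster points, $(1,0,2)$ and $(0,1,2)$, are $L$-stationary.
\end{example}

\subsection{Sparse Front Steepest Descent}
\label{sec:sfsd}

\texttt{SFSD} \cite[Algorithm 2]{LM} labels each point with an index set $J$ of size $s$ and compares only points with the same label. We can therefore fix $J$ and follow the corresponding list $X\subset V_J$. The initialization phase supplies a finite list of mutually nondominated points. To \textit{insert} a point $w$ means to add it to $X$ and delete the points it dominates.

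Let $\alpha_0>0$, $\delta,\gamma\in(0,1)$ and $A=\{\alpha_0\delta^h\mid h=0,1,\ldots\}$. Denote by $X_J^k$ the list at the start of iteration $k$. That iteration scans the points $x\in X_J^k$ and processes as follows those still in $X$ at their turn.
\begin{enumerate}
\item[(a)] It inserts $x^+=x+\alpha(x)d_J(x)$. Here $\alpha(x)=0$ if $\theta_J(x)=0$; otherwise, $\alpha(x)$ is the largest $\alpha\in A$ such that
\begin{equation}
\label{eq:armijo}
F(x+\alpha d_J(x))\le F(x)+\boldsymbol{1}_m\,\gamma\alpha\theta_J(x).
\end{equation}
\item[(b)] For each $I$ with $\theta_J^I(x^+)<0$, provided that $x^+$ is still in $X$, it inserts $w=x^++\alpha d_J^I(x^+)$. Here $\alpha$ is the largest element of $A$ such that, for every $y\in X$, some $j$ satisfies $f_j(w)<f_j(y)$.
\end{enumerate}
The method is well defined, since both line searches terminate \cite[Section 3.1]{IFSD}.

\subsubsection{Algorithm Theoretical Analysis}

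\begin{definition}
A sequence of points $x_k\in X_J^k$ is \textit{linked} if, for every $k$, the point $x_{k+1}$ is produced while $x_k$ is processed at iteration $k$.
\end{definition}

As in \cite{IFSD}, we use the following property of the lists in place of monotonicity. Unlike that paper, we then bound the stepsize from below directly. This avoids nested subsequences and the continuity of the map $d_J$.

\begin{lemma}
\label{lem:list}
A point in the list is never dominated by a current or former member of the list.
\end{lemma}
\begin{proof}
Let $H$ be the finite set of current and former members. We show by induction on the insertions that $X$ consists exactly of the nondominated points of $H$. This holds initially.

An inserted point $w$ is not dominated by any point of $X$. In (b) this follows from the choice of $\alpha$, and in (a) a point dominating $x^+$ would also dominate $x\in X$. By finiteness and transitivity, every point of $H\setminus X$ is dominated by a point of $X$, so no point of $H$ dominates $w$. The nondominated points of $H\cup\{w\}$ are thus $w$ and the points of $X$ that $w$ does not dominate. These form the updated list.
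\end{proof}

\begin{proposition}[{\cite[Proposition 4]{LM}}]
Suppose that $\bigcup_{j=1}^m\{x\in\Omega\mid f_j(x)\le f_j(\hat x)\}$ is compact for some $\hat x\in X_J^0$. Then every linked sequence $\{x_k\}$ has cluster points, and the MOLZ conditions hold at all of them.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:list}, $\hat x$ dominates no $x_k$. The sequence therefore lies in the given compact set and has cluster points. Let $x_k\to\bar x\in V_J$ along an infinite index set $K$, and suppose that $\theta_J(\bar x)=-2\varepsilon<0$. Write $\theta_k=\theta_J(x_k)$ and $d_k=d_J(x_k)$.

Testing \eqref{eq:thetaJ} at $x_k$ with the fixed direction $d_J(\bar x)$ shows that $\theta_k\le-\varepsilon$ for large $k\in K$. Moreover, $\theta_k\le0$ implies $\|d_k\|\le2\|\nabla f_1(x_k)\|$, so $\{d_k\}_{k\in K}$ is bounded. Choose a ball $B$ centered at $\bar x$ such that
\[
\tfrac12\|\nabla f_j(u)-\nabla f_j(v)\|^2\le(1-\gamma)\varepsilon\qquad\text{for all }u,v\in B\text{ and all }j.
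\]
Then choose $t\in A$ so small that the segment $[x_k,x_k+td_k]$ lies in $B$ for large $k\in K$. For such $k$ and each $j$, the mean value theorem gives a point $\xi$ of this segment with
\begin{align*}
\frac{f_j(x_k+td_k)-f_j(x_k)}{t}=\nabla f_j(\xi)^\top d_k
&\le\nabla f_j(x_k)^\top d_k+\tfrac12\|d_k\|^2+\tfrac12\|\nabla f_j(\xi)-\nabla f_j(x_k)\|^2\\
&\le\theta_k+(1-\gamma)\varepsilon\le\gamma\theta_k .
\end{align*}
Thus $t$ satisfies \eqref{eq:armijo}, so $\alpha(x_k)\ge t$ and, for large $k\in K$,
\[
F(x_k^+)\le F(x_k)-\boldsymbol{1}_m\,\gamma t\varepsilon<F(\bar x).
\]
Fix one such $k$. Then $x_k^+$ dominates $x_l$ for all large $l\in K$, contrary to Lemma \ref{lem:list}. Hence $\theta_J(\bar x)=0$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

In this paper, we derived the convergence theorem for \texttt{MOIHT} from the single inequality \eqref{eq:key}. Taking the current iterate as comparison point yields cluster points, and taking a fixed feasible point yields their $L$-stationarity. The same proof covers arbitrary closed sets and the value $L=\max_jL(f_j)$. For \texttt{SFSD}, a direct lower bound on the stepsize gives the MOLZ conditions with a single subsequence.

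Like the results of \cite{LM}, both statements concern cluster points. Conditions under which the whole \texttt{MOIHT} sequence converges are a natural subject for further work.

\end{document}
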